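\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\braket}[2]{\langle #1,#2\rangle}
\newcommand{\opnorm}[1]{|\!|\!|#1|\!|\!|_M}

\title{An interpolation-free proof of an a-posteriori error estimate in time for 4D-var data assimilation governed by linear parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the a-posteriori error estimate of Gr\"a\ss le and Marquardt for unconstrained 4D-var data assimilation. As in their work, the model is a linear parabolic partial differential equation (PDE) whose spatial operator is symmetric, coercive and independent of time. The mixed space-time problem for the adjoint state is discretized in time only, by continuous piecewise linear functions. We integrate the equation once in time. The resulting defect bounds the error, has mean value zero on every time interval, and has the residual as its derivative there. These three facts give the estimate with constant $1$, without an interpolation operator and without jump terms. Wirtinger's inequality lowers the constant in the squared estimate to $1/\pi^2$, which is the best value valid for all grids and data.
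\end{abstract}

\noindent\textbf{Keywords:} Data assimilation, initial control, a-posteriori error estimate, equilibrated flux, time adaptivity

\smallskip
\noindent\textbf{MSC Classification:} 49K20, 49M41, 65M15, 65M50

\section*{Novelty statement}
The estimate proven here is \cite[Theorem 4.2]{GM}. In the setting of that theorem, this paper adds the following:
\begin{itemize}
\item A self-contained proof which rests on Fubini's theorem and the Cauchy--Schwarz inequality. It applies the classical idea of flux equilibration \cite{PS,Repin} in the time variable.
\item The optimal grid-independent constant, and a bound for the error in the initial adjoint state whose constant does not depend on the length of the assimilation window.
\item A derivation of the elliptic reformulation from the same identity, for observations in $H^1$ of the space-time cylinder.
\end{itemize}

\section*{Data availability statement}
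No data or code were used in this work.

\section{Introduction}

\subsection{Problem statement and objective}
In 4D-var data assimilation, the initial state of a model is chosen so that its trajectory fits observations $y^{(d)}$, while the initial state stays close to a background guess $y^{(b)}$. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $T,\alpha>0$, $\Omega_T:=(0,T]\times\Omega$ and $\Sigma_T:=(0,T]\times\partial\Omega$. For a symmetric, coercive and time-independent second order operator $\A$, the task is to minimize
\[
J(u):=\frac12\|y-y^{(d)}\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u-y^{(b)}\|_{L^2(\Omega)}^2
\]
over $u\in L^2(\Omega)$, where $y_t+\A y=f$ in $\Omega_T$, $y=0$ on $\Sigma_T$ and $y(0)=u$. With an adjoint state $p$ that also vanishes on $\Sigma_T$, the optimality system reads
\begin{equation}\label{eq:opt}
\left\{
\begin{aligned}
y_t+\A y&=f, & y(0)&=y^{(b)}-\tfrac1\alpha p(0),\\
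-p_t+\A p&=y-y^{(d)},\quad & p(T)&=0,
\end{aligned}
\right.
\end{equation}
see \cite{GM,Lions}. Gr\"a\ss le and Marquardt \cite{GM} eliminate $y$ and obtain a boundary value problem for an equation of the form $-p_{tt}+\A^2p=F$. They introduce $q=\A p$ and approximate $(p,q)$ by a Galerkin solution $(p^k,q^k)$, where $p^k$ is affine on time intervals $I_i$ of length $\Delta\tau_i$. Their main theorem, on which their adaptive choice of measurement times is based, states that
\begin{equation}\label{eq:goal}
\|p_t-p^k_t\|_{L^2(\Omega_T)}^2+\|q-q^k\|_{L^2(\Omega_T)}^2
\le C\sum_i(\Delta\tau_i)^2\|F+p^k_{tt}-\A q^k\|_{L^2(I_i\times\Omega)}^2 .
\end{equation}

Our objective is a simpler proof of \eqref{eq:goal} under the same assumptions. Since the test functions are prescribed only at $t=T$, their time derivatives are unconstrained. Written in terms of these derivatives, the discrete problem says that one explicit function has mean value zero on each $I_i$. The estimate can be read off from this.

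\subsection{Paper organization}
Section~\ref{sec:framework} fixes the notation and states the continuous and the semi-time discrete problem.

Section~\ref{sec:estimate} contains the proof of \eqref{eq:goal}, which consists of Lemma~\ref{lem:defect} and Theorem~\ref{thm:main}. The section ends with an example that identifies the optimal constant.

Section~\ref{sec:complements} treats solvability and the equivalence with \eqref{eq:opt}. The proof of \eqref{eq:goal} does not use it.

\subsection{Related work}
For distributed control, a temporal a-posteriori estimate for the elliptic reformulation is due to Gong, Hinze and Zhou \cite{GHZ}. Alla, Gr\"a\ss le and Hinze extended it to control constraints \cite[Theorem 3.1]{AGH1} and to a mixed formulation \cite[Theorem 3.4]{AGH2}, and \cite{GM} carries the latter argument over to initial control. The proofs in \cite{AGH1,AGH2,GM} follow the residual technique. They subtract an interpolant from the test function, integrate by parts on every interval and invoke an interpolation error estimate. A compact version for scalar two-point problems is \cite[Lemma 3.4]{HH}. Residual indicators for such problems, including the factor $1/\pi$, go back to Babu\v{s}ka and Rheinboldt \cite{BR}.

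Our argument belongs instead to the flux equilibration approach of Prager and Synge \cite{PS}, see also \cite{Repin}. Direct flux reconstructions for one-dimensional problems are studied in \cite{Vlasak,VL}. Closest to our Lemma~\ref{lem:defect} is a result of Ern, Vohral\'ik and Zakerzadeh on one-dimensional advection \cite[Theorem 2.1]{EVZ}. They identify the dual norm of a residual with an $L^2$-norm, using that differentiation maps the $H^1$-functions vanishing at one endpoint onto $L^2$. Estimates based on spatial fluxes are available for time-periodic parabolic control problems \cite{LRW}. We claim no novelty for these principles, but we are not aware of an earlier proof of \eqref{eq:goal} along these lines.

\section{Framework for the mixed formulation}\label{sec:framework}
This section restates the setting of \cite{GM}. The notation covers both the homogenized and the non-homogenized problem of that paper.

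\subsection{Notation and governing operator}
Let $V:=H_0^1(\Omega)$ and $H:=L^2(\Omega)$, so that $V\hookrightarrow H\hookrightarrow V^*$. The pairing $\braket{\cdot}{\cdot}$ between $V^*$ and $V$ extends the inner product of $H$. We write $\|\cdot\|_{\Omega_T}$ for the norm of $L^2(\Omega_T)=L^2(0,T;H)$. The operator $\A:H^1(\Omega)\to V^*$ is defined by
\[
\braket{\A v}{\varphi}:=\int_\Omega A\nabla v\cdot\nabla\varphi+a_0v\varphi\intd x\qquad\forall\varphi\in V,
\]
where $A\in L^\infty(\Omega)^{d\times d}$ is symmetric and $a_0\in L^\infty(\Omega)$. We assume that there is $\gamma>0$ with $\braket{\A v}{v}\ge\gamma\|v\|_V^2$ for all $v\in V$.

The data are $F\in L^2(0,T;V^*)$, $F_0\in H$ and $q_\Sigma\in L^2(0,T;H^1(\Omega))$. We set
\[
P:=\{v\in H^1(0,T;V)\mid v(T)=0\},\qquad Q:=L^2(0,T;V),\qquad\tilde Q:=q_\Sigma+Q .
\]
For an arbitrary grid $0=\tau_0<\dots<\tau_N=T$, let $I_i:=(\tau_{i-1},\tau_i]$ and $\Delta\tau_i:=\tau_i-\tau_{i-1}$. The space $P^k$ consists of the functions in $P$ that are affine in time on every $I_i$.

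\subsection{Mixed formulation and semi-time discretization}
For $v=(v_1,v_2)\in P\times L^2(0,T;H^1(\Omega))$ and $w=(w_1,w_2)\in P\times Q$, put
\begin{align*}
B_M(v,w)&:=\int_0^T\braket{\partial_tv_1}{\partial_tw_1}+\braket{\A v_2}{w_1}+\braket{v_2-\A v_1}{w_2}\intd t\\
&\qquad+\braket{(\A+\tfrac1\alpha)v_1(0)}{w_1(0)},\\
L_M(w)&:=\int_0^T\braket{F}{w_1}\intd t+\braket{F_0}{w_1(0)},\\
\opnorm{w}^2&:=\|\partial_tw_1\|_{\Omega_T}^2+\|w_2\|_{\Omega_T}^2 .
\end{align*}

\begin{definition}[Mixed weak formulations]
The continuous problem asks for $(p,q)\in P\times\tilde Q$ with
\begin{equation}\label{eq:mixed}
B_M((p,q),w)=L_M(w)\qquad\forall w\in P\times Q .
\end{equation}
The semi-time discrete problem asks for $(p^k,q^k)\in P^k\times\tilde Q$ with
\begin{equation}\label{eq:discrete}
B_M((p^k,q^k),w)=L_M(w)\qquad\forall w\in P^k\times Q .
\end{equation}
\end{definition}

The homogenized problem of \cite[Theorem 4.2]{GM} is the case $F_0=0$, $q_\Sigma=0$, with $F$ denoted by $\tilde f$ there. The non-homogenized problem of \cite[Remark 4.4]{GM} is the case
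\begin{equation}\label{eq:data}
F=f-y^{(d)}_t-\A y^{(d)},\qquad F_0=y^{(b)}-y^{(d)}(0),\qquad q_\Sigma=-y^{(d)} .
\end{equation}

Testing with $w=(0,w_2)$ shows that solutions satisfy $q=\A p$ and $q^k=\A p^k$. Moreover, the terms $\braket{\A w_2}{w_1}$ and $-\braket{\A w_1}{w_2}$ in $B_M(w,w)$ cancel by symmetry, so
\begin{equation}\label{eq:coercive}
B_M(w,w)\ge\opnorm{w}^2+\tfrac1\alpha\|w_1(0)\|_H^2\qquad\forall w\in P\times Q .
\end{equation}

\section{Error estimation via integration in time}\label{sec:estimate}
We introduce the defect in Section~\ref{sec:defect} and deduce the error estimate in Section~\ref{sec:main}. Section~\ref{sec:constant} is concerned with the size of the constant.

\subsection{The integrated equation}\label{sec:defect}

\begin{lemma}[Defect]\label{lem:defect}
For $v\in P\times\tilde Q$ with $v_2=\A v_1$, define $\rho_v\in L^2(0,T;V^*)$ by
\[
\rho_v(t):=\partial_tv_1(t)-(\A+\tfrac1\alpha)v_1(0)+F_0+\int_0^t(F-\A v_2)(s)\intd s .
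\]
Then
\begin{equation}\label{eq:identity}
B_M(v,w)-L_M(w)=\int_0^T\braket{\rho_v}{\partial_tw_1}\intd t\qquad\forall w\in P\times Q .
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side equals
\[
\int_0^T\braket{\partial_tv_1}{\partial_tw_1}\intd t+\braket{(\A+\tfrac1\alpha)v_1(0)-F_0}{w_1(0)}-\int_0^T\braket{F-\A v_2}{w_1}\intd s .
\]
Insert $w_1(s)=-\int_s^T\partial_tw_1\intd t$ in the last two terms and apply Fubini's theorem.
\end{proof}

\subsection{A-posteriori error estimate}\label{sec:main}
On each $I_i$ we have $p^k_{tt}=0$, so the residual there is
\[
r:=F+p^k_{tt}-\A q^k=F-\A q^k .
\]

\begin{theorem}[Error estimate]\label{thm:main}
In the setting of Section~\ref{sec:framework}, let $(p,q)$ solve \eqref{eq:mixed} and let $(p^k,q^k)$ solve \eqref{eq:discrete}. Then
\[
\opnorm{(p-p^k,q-q^k)}^2\le\eta^2:=\sum_{i=1}^N(\Delta\tau_i)^2\int_{I_i}\|r\|_H^2\intd t,
\]
where $\eta:=\infty$ if $r\notin L^2(\Omega_T)$.
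\end{theorem}

\begin{proof}
Assume $\eta<\infty$ and write $\rho:=\rho_{(p^k,q^k)}$. For each $i$ and each $\varphi\in V$, there is $w_1\in P^k$ with $\partial_tw_1=\mathbf 1_{I_i}\varphi$. Thus \eqref{eq:discrete} and \eqref{eq:identity} give $\int_{I_i}\rho\intd t=0$ in $V^*$.

Since $p^k_t$ is constant on $I_i$, we have $\rho(t)-\rho(s)=\int_s^tr(\sigma)\intd\sigma$ for $s,t\in I_i$. Averaging over $s\in I_i$ leaves $\rho(t)$ on the left. Hence $\rho(t)\in H$ and
\[
\|\rho(t)\|_H^2\le\Big(\int_{I_i}\|r\|_H\intd\sigma\Big)^2\le\Delta\tau_i\int_{I_i}\|r\|_H^2\intd\sigma\qquad\forall t\in I_i .
\]
Integration over $(0,T)$ yields $\|\rho\|_{\Omega_T}\le\eta$.

For the error $e:=(p-p^k,q-q^k)\in P\times Q$, \eqref{eq:mixed} and \eqref{eq:identity} now give
\begin{equation}\label{eq:energy}
B_M(e,e)=L_M(e)-B_M((p^k,q^k),e)=-\int_0^T\braket{\rho}{\partial_te_1}\intd t\le\eta\,\opnorm{e} .
\end{equation}
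By \eqref{eq:coercive}, it follows that $\opnorm{e}\le\eta$.
\end{proof}

The assimilated initial state depends on the adjoint state only through $p(0)$. If we keep the last term of \eqref{eq:coercive}, then \eqref{eq:energy} shows
\[
\tfrac1\alpha\|e_1(0)\|_H^2\le\eta\,\opnorm{e}-\opnorm{e}^2\le\tfrac14\eta^2 .
\]
This proves \cite[Corollary 4.3]{GM} with a constant that is independent of $T$.

\begin{corollary}\label{cor:initial}
Under the assumptions of Theorem~\ref{thm:main},
\[
\|p(0)-p^k(0)\|_H^2\le\frac\alpha4\,\eta^2 .
\]
\end{corollary}

\begin{remark}[Comparison with the residual technique]
The proofs in \cite{AGH2,GM} split the residual functional into interval, nodal and endpoint terms. They remove the last two kinds by Galerkin orthogonality and nodal interpolation, cite an interpolation estimate on patches, and reassemble the local bounds by the Cauchy--Schwarz inequality for sums. In the proof above, $p^k_t$ is never differentiated across a node, so no nodal terms arise and no interpolant is needed to remove them. The error is not localized and enters only in \eqref{eq:energy}. The one local step is the averaging over $I_i$, an elementary Poincar\'e inequality which replaces the interpolation estimate.
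\end{remark}

\subsection{The optimal constant}\label{sec:constant}

\begin{remark}[Improved constant]
Wirtinger's inequality states that $\|g\|_{L^2(I)}\le\frac{|I|}{\pi}\|g'\|_{L^2(I)}$ for every $g\in H^1(I)$ with mean value zero on a bounded interval $I$. Apply it on each $I_i$ to the coordinates of $\rho$ in an orthonormal basis of $H$. Since $\rho_t=r$ on $I_i$, summation gives $\|\rho\|_{\Omega_T}\le\eta/\pi$. Therefore Theorem~\ref{thm:main} and Corollary~\ref{cor:initial} hold with $\eta^2/\pi^2$ in place of $\eta^2$.
\end{remark}

\begin{example}[Sharpness of $C=1/\pi^2$ in \eqref{eq:goal}]
Fix $\A$, $\alpha$ and $T$, and let $F_0=0$, $q_\Sigma=0$. Choose an eigenfunction $\phi\in V$ with $\A\phi=\lambda\phi$ and $\|\phi\|_H=1$. On the uniform grid with step $\Delta\tau=T/N$, set $\omega:=\pi/\Delta\tau$ and
\[
p^k:=\frac{(t-T)\,\phi}{1+(\lambda+1/\alpha)T},\qquad q^k:=\lambda p^k,\qquad F:=\lambda^2p^k-\omega\sin(\omega t)\phi .
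\]
The defect of $(p^k,q^k)$ is $\cos(\omega t)\phi$, which has mean value zero on each $I_i$. By \eqref{eq:identity}, the pair solves \eqref{eq:discrete}, and $\eta^2=\pi^2T/2$.

Let $(p,q)$ be the solution of \eqref{eq:mixed}, which exists by Theorem~\ref{thm:existence} below, and let $e$ be the error. For $w:=(\omega^{-1}\sin(\omega t)\phi,0)\in P\times Q$ we have $w_1(0)=0$, so \eqref{eq:identity} gives
\[
\frac T2=-B_M(e,w)=-\int_0^T\braket{\partial_te_1}{\partial_tw_1}+\lambda\braket{e_2}{w_1}\intd t
\le\opnorm{e}\sqrt{\frac T2\Big(1+\frac{\lambda^2}{\omega^2}\Big)} .
\]
Thus $\opnorm{e}^2\ge\eta^2/(\pi^2+\lambda^2(\Delta\tau)^2)$. Letting $N\to\infty$ shows that no $C<1/\pi^2$ is valid for all grids and all $F$.
\end{example}

\section{Data assimilation via the integrated equation}\label{sec:complements}
Like \cite[Theorem 4.2]{GM}, Theorem~\ref{thm:main} starts from given solutions. Section~\ref{sec:existence} shows that they always exist in the homogenized case. Section~\ref{sec:reformulation} shows that the equation $\rho_{(p,q)}=0$ is the state equation integrated in time.

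\subsection{Existence and uniqueness}\label{sec:existence}

\begin{theorem}\label{thm:existence}
In the setting of Section~\ref{sec:framework} with $q_\Sigma=0$, each of the problems \eqref{eq:mixed} and \eqref{eq:discrete} has exactly one solution.
\end{theorem}

\begin{proof}
Uniqueness follows from \eqref{eq:coercive}. Since $\A:V\to V^*$ is bounded, symmetric and coercive, $Z:=\{z\in P\mid\A z\in Q,\ \A z(0)\in H\}$ is a Hilbert space with the inner product
\[
(v,z)_Z:=\int_0^T\braket{\A v_t}{z_t}+\braket{\A^2v}{\A z}\intd t+(\A v(0),\A z(0))_H+\tfrac1\alpha\braket{\A v(0)}{z(0)} .
\]
Let $p\in Z$ be the Riesz representative of the bounded functional
\[
z\mapsto\int_0^T\braket{F}{\A z}\intd t+(F_0,\A z(0))_H .
\]
For $w_1\in P$, the function $z=\A^{-1}w_1$ lies in $Z$. Testing with it and using the symmetry of $\A$ gives \eqref{eq:mixed} for $(p,\A p)$. The same argument in the closed subspace $Z\cap P^k$, which contains $\A^{-1}P^k$, gives a solution of \eqref{eq:discrete}.
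\end{proof}

\begin{remark}[Non-homogeneous boundary values]
For general $q_\Sigma$, solvability of \eqref{eq:discrete} has to be assumed. Indeed, $q^k=\A p^k$ is piecewise affine in time, so a solution can exist only if the trace of $q_\Sigma$ on $\Sigma_T$ is piecewise affine in time as well.
\end{remark}

\subsection{Reformulation of the optimality system}\label{sec:reformulation}
Let $W:=L^2(0,T;V)\cap H^1(0,T;V^*)$, which embeds into $C([0,T];H)$. We use the standard result that $z_t+\A z=g$, $z(0)=z_0$ has exactly one solution $z\in W$ for all $g\in L^2(0,T;V^*)$ and $z_0\in H$ \cite[Chapter III, Theorem 1.2]{Lions}, together with its time-reversed form.

\begin{theorem}[Fourth order problem]\label{thm:reformulation}
Let $\A$ be as in Section~\ref{sec:framework}, $f\in L^2(0,T;V^*)$, $y^{(b)}\in H$ and $y^{(d)}\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H)$. Choose the data \eqref{eq:data}. Then $(p,q)$ solves \eqref{eq:mixed} if and only if $p\in W$, $q=\A p$, and \eqref{eq:opt} holds for some $y\in W$. In this case $p(T)=0$, the traces on $\Sigma_T$ are $p=0$ and $\A p=-y^{(d)}$, and
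\begin{equation}\label{eq:fourth}
-p_{tt}+\A^2p=F\ \text{ in }L^2(0,T;V^*),\qquad(-p_t+\A p+\tfrac1\alpha p)(0)=F_0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $(p,q)\in P\times\tilde Q$ with $q=\A p$. The adjoint equation in \eqref{eq:opt} holds precisely for $y:=y^{(d)}-p_t+q\in Q$. Using $\int_0^t\A p_t\intd s=q(t)-\A p(0)$ and \eqref{eq:data}, we find
\[
-\rho_{(p,q)}(t)=y(t)-\big(y^{(b)}-\tfrac1\alpha p(0)\big)+\int_0^t(\A y-f)\intd s .
\]
As $\partial_tw_1$ ranges over all of $Q$, Lemma~\ref{lem:defect} shows that \eqref{eq:mixed} is equivalent to $\rho_{(p,q)}=0$. By the last display, this means that $y\in W$ satisfies the first line of \eqref{eq:opt}. Differentiating $\rho_{(p,q)}=0$ and evaluating it at $t=0$ gives \eqref{eq:fourth}. The remaining conditions are contained in the definitions of $P$ and $\tilde Q$.

It remains to show that every solution $(y,p)\in W\times W$ of \eqref{eq:opt} satisfies $(p,\A p)\in P\times\tilde Q$. Put $g:=y-y^{(d)}$ and let $z\in W$ solve $-z_t+\A z=g_t$ with $z(T)=-g(T)\in H$. Integration over $(t,T)$ shows that $-\int_t^Tz\intd s$ solves the second line of \eqref{eq:opt}, so this function equals $p$. Hence $p\in P$ and $\A p=z+y-y^{(d)}\in\tilde Q$.
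\end{proof}

\begin{remark}[Validity almost everywhere]
Suppose in addition that $f\in H^1(0,T;H)$, $u:=y(0)\in V$ and $f(0)-\A u\in H$. The hypotheses of \cite[Theorem 3.2]{GM} imply this. Then $y=u+\int_0^t\xi\intd s$, where $\xi\in W$ solves $\xi_t+\A\xi=f_t$ with $\xi(0)=f(0)-\A u$. Hence $\zeta:=(T-t)p_t$ satisfies
\[
-\zeta_t+\A\zeta=(T-t)\big(\xi-y^{(d)}_t\big)+p_t\in L^2(\Omega_T),\qquad\zeta(T)=0 .
\]
For a symmetric coercive operator, a right-hand side in $L^2(\Omega_T)$ and a zero end value imply $\zeta_t\in L^2(\Omega_T)$ \cite[Th\'eor\`eme 3.6]{Brezis}. Thus $(T-t)p_{tt}\in L^2(\Omega_T)$, and the PDE in \eqref{eq:fourth} holds almost everywhere whenever $F\in L^2(\Omega_T)$.
\end{remark}

\section{Conclusion and outlook}
After one integration in time, the continuous mixed problem says that the defect vanishes, and the semi-time discrete problem says that its interval means vanish. The estimate of \cite{GM} follows because the defect bounds the error and its derivative on each interval is the residual.

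As in \cite{GM}, space has been left continuous and the control unconstrained. Our results do not cover a fully discrete scheme, nor the indicator obtained by dropping $\A q^k$ from the residual. After a spatial discretization, the interval means of the defect would vanish only on the finite element space. Estimating the remaining part is a natural next step towards a bound in both space and time.

\end{document}
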